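# The Limits of Erasure Coding in Reducing the Burstiness of Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block erasure coding makes packet losses rarer but concentrates those that remain. We study how far any code can avoid this effect. We consider causal codes without feedback that send one packet per media packet, at a fixed rate below capacity and with delay tending to infinity. Network losses follow a Bernoulli model or a nondegenerate Gilbert-Elliott model with nonnegative memory. We prove that if the residual loss rate $P_1$ decays with the best possible exponent, then for each fixed $b$, runs of $b$ losses occur with probability at least $P_1^{2-1/b+o(1)}$. This power is correct to within $O(1/b^2)$ as the rate approaches capacity, and we find the exact limit of the best power as $b\to\infty$ at every rate. We also give an explicit arrangement of Reed-Solomon blocks that has the best loss exponent and a mean burst length tending to one.

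## I. Introduction

An erasure code protects a stream of media packets by adding redundancy, from which the receiver tries to rebuild each missing packet before its playout deadline. The quality of voice or video depends on how often this fails and on whether the failures are adjacent. Frossard [2] computed the residual loss rate and mean burst length of block codes. McCann and Fendick [1] derived an expression for the expected number of consecutive losses on a Bernoulli network, and observed that block coding makes it larger than it is without coding. This raises the question of whether burstiness is a defect of those codes or a price that every good code must pay.

We answer the question for long delays, for codes that send one packet per media packet and have no feedback. Let $P_b$ be the probability that $b$ consecutive media packets are all unrecoverable. At a fixed rate below capacity and delay $n$, the smallest possible $P_1$ is $e^{-nD+o(n)}$, where $D$ is the sphere-packing exponent. Call a family of codes *loss-optimal* if it attains $D$.

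- A loss-optimal family can have mean burst length tending to one exponentially fast (Theorem 1). The increase observed in [1] is therefore avoidable.
- Every loss-optimal family, linear or not, has $P_b\ge P_1^{2-1/b+o(1)}$ for each fixed $b$ (Theorem 2, our main result). A loss is thus followed by another with probability at least $P_1^{1/2+o(1)}$, where independent losses would give $P_1$.
- As the rate approaches capacity, the power $2-1/b$ is correct to within $O(1/b^2)$ (Theorem 4). At every rate, the best exponent of $P_b$ among loss-optimal families tends to $\min(2D,L)$ as $b\to\infty$, where $L$ is the exponent of a total network outage (Theorem 5).
- For Bernoulli losses, we determine the entire tradeoff between the exponents of $P_1$ and $P_b$ to within a factor of two (Theorem 3).

All results other than Theorem 3 hold for both of the loss models specified in Section II.

The closest earlier converse is the fixed-delay bound of Pinsker [3] and Sahai [4] for memoryless channels, which corresponds to $b=1$. From it we take the change of measure and the device of revealing past packets to the decoder. One step of our entropy argument is a causal relative of the area theorem for erasure codes [5]. Our constructions use diagonal embedding [6], the even spreading of a message over its window [7], and priority encoding [8]. Other work on streaming codes treats worst-case network bursts [6], [9] or the loss rate of random linear codes [10]. We know of no earlier bound of this kind on consecutive residual losses for arbitrary codes.

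Section II sets up the model. Section III treats staggered Reed-Solomon blocks. Section IV proves the bounds for arbitrary codes, and Section V constructs codes that approach them.

## II. Probability of Consecutive Loss After Erasure Coding

### A. Initial Definitions and Notation

Let $Z_s=1$ if the packet sent in slot $s$ is received, and $Z_s=0$ otherwise. The network state $G_s$ is a stationary two-state Markov chain whose transition matrix $M$ has positive entries and $\det M\ge0$. Given the states, packets are lost independently, with probability $p_i\in(0,1)$ in state $i$. The Bernoulli model is the case $p_1=p_2=p$. The capacity is $q=E[Z_s]$, and we fix a rate $0<R<q$.

**Definition:** Media packets $u_1,u_2,\ldots$ are independent and uniform on a finite set $\mathcal U$. A *code* sends in slot $t$ a packet $x_t$, from a finite set $\mathcal X$, that is an arbitrary function of $t$ and $u_1,\ldots,u_t$. Its *rate* is $\log|\mathcal U|/\log|\mathcal X|$. With *delay* $n$, the packet $u_t$ is *unrecoverable* under a loss pattern if it is not a function of the packets received before slot $t+n$.

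As in [6], [9], the redundancy travels inside the $x_t$, whereas [1] sends it in separate packets. Packets with index $t\le0$ are constants. For a set $Y$ of slots, $x_Y$ denotes $(x_s)_{s\in Y}$, and likewise $u_Y$.

**Definition:** The probability of $b$ consecutive losses is
$$P_b=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Pr(u_t,\ldots,u_{t+b-1}\text{ are all unrecoverable}).$$

Following [1], call a maximal run of unrecoverable packets a *loss row*. When the limits exist, loss rows end at rate $P_1-P_2$, so their mean length is $P_1/(P_1-P_2)$.

**Definition:** A *family* is a sequence of codes with delays $n\to\infty$ and rates $R_n\to R$. The *exponent* of a sequence of probabilities $\pi_n$ is $\liminf(-\frac1n\ln\pi_n)$. The exponent of $P_b$ is denoted $E_b$.

### B. Estimates for Network Losses

Let $e^{\psi(\lambda)}$ be the largest eigenvalue of the matrix
$$M_\lambda(i,j)=M(i,j)\big(p_j+(1-p_j)e^{-\lambda}\big).$$
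We use the following standard facts about finite Markov chains [11]. For fixed $\lambda$,
$$E\big[e^{-\lambda(Z_1+\cdots+Z_l)}\big]=\Theta(e^{l\psi(\lambda)}).$$
The function $\psi$ is analytic, with $\psi(0)=0$ and $\psi''>0$, and $-\psi'$ decreases from $q$ to $0$ on $[0,\infty)$. The function
$$\Lambda(r)=\sup_{\lambda\ge0}\{-\lambda r-\psi(\lambda)\}$$
is continuous and strictly decreasing on $[0,q]$, and there $\Pr(Z_1+\cdots+Z_n\le rn)=e^{-n\Lambda(r)+o(n)}$.

Put $D=\Lambda(R)$ and $L=\Lambda(0)$. Define $\lambda_*>0$ by $\psi'(\lambda_*)=-R$, so that $D=-\lambda_*R-\psi(\lambda_*)$. In the Bernoulli model,
$$\Lambda(r)=r\ln\frac rq+(1-r)\ln\frac{1-r}p,\qquad L=\ln\frac1p.$$

Since $M$ has positive entries, there is a constant $C$ with $E[XX']\le C\,E[X]E[X']$ whenever $X\ge0$ depends on the slots up to some time and $X'\ge0$ on the later slots. Hence the exponent of an intersection of events on disjoint intervals is at least the sum of their exponents.

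In describing constructions we measure time in units of $n$ slots. For a step function $f\ge0$ of bounded support, let $\bar Z(f)=\frac1n\sum_sf(s/n)Z_s$. By Chernoff's bound, the event $\bar Z(f)\le y+o(1)$ has exponent at least
$$-\lambda y-\int\psi(\lambda f)\qquad\text{for every }\lambda\ge0.\tag{1}$$
The *density* of an interval $I$ is $\bar Z(1_I)/|I|$. By (1), the event that it is at most $r+o(1)$ has exponent at least $|I|\Lambda(r)$.

Finally, let $V=\psi''(0)$. Taylor expansion gives $\Lambda(r)\sim(q-r)^2/(2V)$ as $r\uparrow q$. Similarly, suppose that $\Delta=q\int f-y\downarrow0$ while $f$, its support and $1/\int f^2$ stay bounded. Then (1), with $\lambda=\Delta/(V\int f^2)$, equals
$$(1+o(1))\,\frac{\Delta^2}{2V\int f^2}.\tag{2}$$

## III. Staggered Blocks

Consider a Reed-Solomon block of $N$ media packets and $K$ redundancy packets on a Bernoulli network. If a media packet is unrecoverable, at least $K$ other packets of the block were lost. By symmetry, the next media packet of the block is then unrecoverable with probability at least $K/(N+K-1)$. This tends to $1-R>p$, which accounts for the effect seen in [1]. Interleaving two codes separates neighbors, but at a fixed delay it halves the block length and hence the exponent. We instead keep the full length and place neighbors in blocks that start at very different times.

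**Definition:** Let $N=2g$ with $g$ odd, and let $n=N+K$ be even. Divide each media packet into $g$ symbols of a field with at least $n$ elements. For each even $t$, the *staggered code* encodes $(u_t,u_{t+g})$ with a systematic Reed-Solomon code of length $n$ and dimension $N$. It sends the resulting symbols in slots $t,\ldots,t+n-1$, one per slot:
$$\underbrace{\square\ \cdots\ \square}_{u_t}\ \ \underbrace{\square\ \cdots\ \square}_{u_{t+g}}\ \ \underbrace{\square\ \cdots\ \square}_{K\text{ redundancy symbols}}$$

Every media packet belongs to exactly one block, and no symbol is sent before the packets on which it depends have arrived. Each slot carries $n/2$ symbols. The code therefore has rate $N/n$ and delay $n$.

**Theorem 1:** *If $N/n\to R$, the staggered codes have $P_1=e^{-nD+o(n)}$ and*
$$E_2\ge D+\frac R2\big(\psi(\lambda_*)-2\psi(\lambda_*/2)\big)>D.$$
*Hence the mean length of a loss row tends to one exponentially fast.*

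*Proof:* Both packets of a block are recovered if at most $K$ of its $n$ slots are lost. Otherwise at least one of them is unrecoverable. So $P_1$ is within a factor of two of $\Pr(Z_1+\cdots+Z_n<N)=e^{-nD+o(n)}$.

The blocks of two adjacent packets start $g\pm1$ slots apart. Put $\phi=R/2$. If both packets are unrecoverable, then after a shift of time
$$\bar Z(f)\le2R+o(1),\qquad f=1_{[0,1]}+1_{[\phi,1+\phi]}.\tag{3}$$
By (1) with $\lambda=\lambda_*/2$, this event has exponent at least
$$-\lambda_*R-2\phi\,\psi(\lambda_*/2)-(1-\phi)\psi(\lambda_*),$$
which is the stated bound. It exceeds $D$ because $\psi$ is strictly convex and $\psi(0)=0$. ∎

## IV. Arbitrary Codes

### A. Two Auxiliary Loss Processes

Let $0<r_0<r_1<q$. Choose $\lambda$ with $\psi'(\lambda)=-r_1$, and let $\nu$ be the positive right eigenvector of $M_\lambda$. Write $p_j(0)=p_j$ and $p_j(1)=1-p_j$. Let $(G',Z^1)$ be the stationary process that moves from state $i$ to state $j$ with output $z$ with probability
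$$M(i,j)\,p_j(z)\,e^{-\lambda z-\psi(\lambda)}\,\nu_j/\nu_i.$$
Let $Z^0_s=B_sZ^1_s$, where the $B_s$ are Bernoulli variables of mean $r_0/r_1$, independent of each other and of $(G',Z^1)$. Each $Z^k$ is a Gilbert-Elliott process of mean $r_k$, and the transition matrix of $G'$ has nonnegative determinant.

Let $c_k$ be the relative entropy per slot of $(G',Z^k)$ with respect to $(G,Z)$. The factors $\nu_j/\nu_i$ telescope, so
$$c_1=-\lambda r_1-\psi(\lambda),\qquad c_0=-\lambda r_0-\psi(\lambda)+O\big((r_1-r_0)^2\big).$$
The last term is the relative entropy between the output distributions of $Z^0$ and $Z^1$ given the state. Since $\psi'(\lambda_*)=-R$, it follows that if $r_0,r_1=R+O(\theta)$ as $\theta\to0$, then
$$c_k=D-\lambda_*(r_k-R)+O(\theta^2),\qquad k=0,1.\tag{4}$$
In the Bernoulli model, $c_k=\Lambda(r_k)$ exactly.

**Lemma 1:** *Divide an interval of at most $3n$ slots into at most three subintervals. Let $\tilde Z$ equal $Z^0$ or $Z^1$ on each, using $Z^k$ in $l_k$ slots in total.*

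*(a) For each $\beta>0$ there is $\beta'>0$ such that, for large $n$ and every set $F$ of patterns on the interval,*
$$\Pr(\tilde Z\in F)\le e^{l_0c_0+l_1c_1+\beta n}\Pr(Z\in F)+e^{-\beta'n}.$$

*(b) If $F_1,\ldots,F_b$ are each closed under adding losses, then $\Pr(\tilde Z\in\bigcap_iF_i)\ge\prod_i\Pr(\tilde Z\in F_i)$.*

*Proof:* Up to a bounded term, the log-likelihood ratio of $(G',\tilde Z)$ to $(G,Z)$ is a sum of at most three additive functionals of a finite irreducible Markov chain. Their total mean is $l_0c_0+l_1c_1$. The ratio exceeds this by $\beta n$ with exponentially small probability [11]. Changing measure on the complementary event gives (a).

For (b), order the two states by reception probability. A nonnegative determinant makes $G'$ stochastically monotone. Hence $G'$, and then $\tilde Z$, can be generated as increasing functions of independent uniform variables. Harris's inequality [12] states that decreasing events in independent variables are positively correlated, which gives (b). ∎

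**Definition:** Let $F_j(d)$ be the set of patterns on $[j-d,j+n)$ under which $u_j$ is not a function of $u_{<j-d}$ and the packets received in that interval.

This set is closed under adding losses. Since $u_{<j-d}$ determines $x_{<j-d}$, the event $Z\in F_j(d)$ implies that $u_j$ is unrecoverable.

### B. Consecutive Losses in Loss-Optimal Codes

**Theorem 2:** *Fix the network, the rate $R$, an integer $b\ge1$ and $\varepsilon>0$. There is $\gamma>0$ such that every family with $E_1>D-\gamma$ satisfies*
$$P_b\ge\exp\Big\{-n\Big[\Big(2-\frac1b\Big)D+\varepsilon\Big]\Big\}$$
*for all large $n$. In particular, no family has $E_1>D$, and every loss-optimal family has*
$$P_b\ge P_1^{\,2-1/b+o(1)}.$$

The idea is to run the code on a network slightly too poor for its rate. If the code is nearly loss-optimal, one short spell of extra receptions repairs a long stretch of media packets, so each extra reception carries much new information. It could not do so if many recent media packets were decodable already. We will find that fewer than one packet in $b$ is reliably decodable, which forces rows of length $b$.

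*Proof:* Choose $a,h>0$ and $\kappa>1$ with
$$a/\kappa>1-1/b,\qquad a+h<1,\qquad(1+a+h)D<(2-1/b)D+\varepsilon.$$
Set $r_0=R-\theta$ and $r_1=r_0+\kappa\theta/h$. By (4),
$$c:=(1-h)c_0+hc_1=D-\lambda_*(\kappa-1)\theta+O(\theta^2).$$
Fix $\theta>0$ so small that $0<r_0<r_1<q$ and
$$c<D,\qquad\frac{ar_0}{\kappa R}>1-\frac1b,\qquad(1+a+h)c_0<\Big(2-\frac1b\Big)D+\varepsilon.\tag{5}$$
Put $\gamma=(D-c)/2$, $m=\lfloor an\rfloor$, $l=\lfloor hn\rfloor$ and $d=m+l$. Define the set of reliably decodable packets and its upper density by
$$J=\{j\ge1:\Pr(Z^0\in F_j(d))\le n^{-2}\},\qquad\rho=\limsup_{T\to\infty}\frac{|J\cap[1,T]|}T.$$

In Steps 1–3 we take $1\le t\le T$ and restrict all sets of slots to $[1,T']$, where $T'=T+2n$. Let $Y=\{s:Z^0_s=1\}$. Entropies are computed for a fixed realization of the auxiliary processes, and expectations are over those processes. We use base $|\mathcal X|$, so that $H(x_s)\le1$ and $H(u_t)=R_n$.

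*Step 1: a short spell repairs many packets.* Let $U_t=u_{[t,t+m)}$ and $I_t=[t+m,t+d)$. Let $\tilde Z$ equal $Z^1$ on $I_t$ and $Z^0$ elsewhere. Let $\alpha_t$ be the probability that $\tilde Z\in F_j(0)$ for some $j\in[t,t+m)$. For each such $j$, the window $[j,j+n)$ contains $I_t$. Lemma 1(a) with $\beta=\gamma$ therefore gives
$$\bar\alpha:=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\alpha_t\le m\big(e^{n(D-\gamma)+O(1)}P_1+e^{-\beta'n}\big)=o(1).$$

Outside this event, induction on $j$ shows that $U_t$ is a function of $u_{<t}$, $x_Y$, and the $x_s$ with $s\in I_t$ and $Z^1_s>Z^0_s$. Hence
$$E\,H(U_t\mid u_{<t},x_Y)\le mR_n\alpha_t+\sum_{s\in I_t}E\big[(Z^1_s-Z^0_s)\,H(x_s\mid u_{<t},x_Y)\big].\tag{6}$$

*Step 2: the information in an extra reception.* Let $s\in I_t$. Every $j\in J\cap[t,s]$ has $j-d<t$, and there are at most $n$ such $j$. By the definition of $J$, except with probability at most $1/n$, the pair $(u_{<t},x_Y)$ determines $u_{J\cap[1,s]}$. In that case
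$$H(x_s\mid u_{<t},x_Y)\le H(x_s\mid u_{J\cap[1,s]},x_{Y\cap[1,s)})=H(x_s\mid u_J,x_{Y\cap[1,s)})=:\xi_s.$$
The equality holds because the encoder is causal and the media packets are independent.

The variable $\xi_s$ depends only on $Z^0_{<s}$, so $B_s$ is independent of $(Z^1_s,\xi_s)$. The term for $s$ in (6) is thus at most
$$\frac1n+\frac{r_1-r_0}{r_0}\,E[Z^0_s\xi_s].\tag{7}$$
By the chain rule,
$$\sum_{s\le T'}Z^0_s\xi_s=H(x_Y\mid u_J)\le R_n\,\big|[1,T']\setminus J\big|.\tag{8}$$

*Step 3: counting.* Each $j\in[m,T]$ lies in $[t,t+m)$ for $m$ values of $t\le T$. The chain rule therefore also gives
$$\sum_{t\le T}H(U_t\mid u_{<t},x_Y)\ge m\,H(u_{[m,T]}\mid u_{<m},x_Y)\ge m\big((T-m+1)R_n-|Y|\big).\tag{9}$$
We have $E|Y|=r_0T'$, and each slot lies in at most $l$ of the intervals $I_t$. Sum (6) over $t$, apply (7)–(9), and divide by $T$. Letting $T\to\infty$ along a sequence that realizes $\rho$, we obtain
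$$m(R_n-r_0)\le mR_n\bar\alpha+\frac ln+l\,\frac{r_1-r_0}{r_0}\,R_n(1-\rho).$$
Dividing by $n$ gives $a\theta\le\kappa\theta(R/r_0)(1-\rho)+o(1)$. By (5), there is $\zeta>0$ such that $\rho\le1/b-\zeta$ for all large $n$.

*Step 4: forming a row.* Each element of $J$ lies in at most $b$ of the intervals $[t,t+b)$. So the set of $t$ for which $[t,t+b)$ misses $J$ has lower density at least $b\zeta$. For such $t$, let $F=\bigcap_{j=t}^{t+b-1}F_j(d)$. By Lemma 1(b), $\Pr(Z^0\in F)\ge n^{-2b}$. The event $F$ involves $n+d+b-1$ slots, so Lemma 1(a) gives
$$P_b\ge b\zeta\,\big(n^{-2b}-e^{-\beta'n}\big)\,e^{-(n+d+b-1)c_0-\beta n}.$$
For small enough $\beta$, the last inequality of (5) gives the stated bound. The case $b=1$ shows that $E_1\le D$, and that $P_1=e^{-nD+o(n)}$ for a loss-optimal family. ∎

**Corollary 1:** *Suppose that a loss-optimal family consists of time-invariant codes of finite memory, so that $x_t=f(u_{t-\mu},\ldots,u_t)$ with $f$ and $\mu$ depending only on $n$. Then $E_b=D$ for every $b$.*

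*Proof:* Run Steps 1–3 with $b=1$, which permits $a$, $h$ and $\theta$ to be arbitrarily small and gives $\rho<1$. For large $j$ the sets $F_j(d)$ are translates of one another, so $J$ is finite. Step 4 then applies to any $b$ and gives $E_b\le(1+a+h)c_0$. Thus $E_b\le D$, while $E_b\ge E_1=D$. ∎

The different treatment of odd and even packets in Theorem 1 therefore cannot be dispensed with.

### C. Codes with a Larger Loss Rate

A designer may accept more isolated losses in return for fewer long rows. The simplest method is priority encoding [8] of every $b$th packet. Theorem 1 shows that this is not always optimal, but no code can more than double its exponent.

**Theorem 3:** *Assume Bernoulli losses. Let $b\ge2$ and $R\le r<q$, and define $r'\le R$ by*
$$\frac{b-1}r+\frac1{r'}=\frac bR.$$
*Among families with $E_1\ge\Lambda(r)$,*
$$\Lambda(r')\le\sup E_b\le\Lambda(r')+\Lambda(r)\le2\Lambda(r').$$

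*Proof:* For the lower bound, give each packet its own Reed-Solomon code, spread evenly over its $n$ slots. Let every $b$th packet be decodable from any $\lceil r'n\rceil$ slots, and the others from any $\lceil rn\rceil$. The rate tends to $R$, and $E_1\ge\Lambda(r)$ and $E_b\ge\Lambda(r')$.

For the upper bound, choose $r_0<r'$ and $r_1>r$, arbitrarily close to those values, with $(b-1)/r_1+1/r_0>b/R$. Let $Z^{(j)}$ equal $Z^1$ before slot $j$ and $Z^0$ from slot $j$ on. We repeat the proof of Theorem 2 with
$$J=\{j\ge1:\Pr(Z^{(j)}\in F_j(n))\le n^{-2}\},$$
$l=n^2$, $m=l-n$, $I_t=[t,t+l)$ and $T'=T+2n^2$. Let $Y^1=\{s:Z^1_s=1\}$.

Let $\alpha_t$ be the probability that $Z^1\in F_j(0)$ for some $j\in[t,t+m)$. Since $c_1=\Lambda(r_1)<E_1$, Lemma 1(a) again gives $\bar\alpha=o(1)$. Outside that event, the chain rule gives
$$H(U_t\mid u_{<t},x_Y)\le\sum_{s\in I_t}(Z^1_s-Z^0_s)\,H(x_s\mid u_{<t},x_Y,x_{Y^1\cap[1,s)}),$$
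and the conditioning in the term for $s$ determines $u_{\le s-n}$. That conditioning also includes every packet received under $Z^{(j)}$ for $j\le s$. Except with further probability at most $1/n$, it therefore determines $u_{J\cap[1,s]}$. The entropy in that term is then at most
$$\xi'_s=H(x_s\mid u_J,x_{Y^1\cap[1,s)}).$$
In place of (7) and (8) we use
$$E[(Z^1_s-Z^0_s)\xi'_s]=\Big(1-\frac{r_0}{r_1}\Big)E[Z^1_s\xi'_s],\qquad\sum_{s\le T'}Z^1_s\xi'_s\le R_n\big|[1,T']\setminus J\big|.$$
Step 3, with division by $l$, now yields $R-r_0\le(1-r_0/r_1)R(1-\rho)+o(1)$. Equivalently,
$$1-\rho\ge\frac{1/r_0-1/R}{1/r_0-1/r_1}-o(1).$$
The fraction exceeds $1-1/b$ by the choice of $r_0$ and $r_1$.

Finally, $Z^{(t)}\le Z^{(j)}$ for $j\ge t$. So Step 4 applies with $d=n$ and with $Z^{(t)}$ in place of $Z^0$. It gives $E_b\le\Lambda(r_1)+\Lambda(r_0)$, and continuity of $\Lambda$ completes the proof. ∎

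## V. Layered Blocks

**Definition:** Let $E_b^*$ be the supremum of $E_b$ over loss-optimal families.

This quantity is nondecreasing in $b$. For $b\ge2$, Theorems 1 and 2 give $D<E_b^*\le(2-1/b)D$. We now examine how close the upper bound is.

### A. Construction

Divide the stream into *frames* of $w$ packets, all treated alike. At the end of each frame, one or more *blocks* open. A block is sent during the next $n$ slots, which we rescale to $[0,1]$. It encodes *early* packets, which occupy specified positions in the frame just ended. It may also encode a *late* packet, which occupies a specified position in the last frame to end by a given time $\phi\in(0,1)$.

A block consists of *layers*. A layer with *share* $f$, a nonnegative step function on $[0,1]$, sends $\lfloor nf(s/n)\rfloor$ field symbols in slot $s$. Each is a linear combination of the symbols of specified packets that have already arrived. A media packet has $\lfloor Rn^2\rfloor$ symbols. In units of $n^2$ symbols, a packet thus has size $R$ and a layer delivers $\bar Z(f)$, up to $o(1)$.

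In each construction, the shares of all layers that open together sum to $w$ throughout $[0,1]$. The rate therefore tends to $R$, and the delay is $n+O(1)$. Rounding, and shifts by $O(1)$ slots, change the failure conditions below by $o(1)$. By (1) this does not affect our bounds, and we omit it.

Choose the coefficients from a field so large that every minor that is nonzero as a polynomial in them can be made nonzero simultaneously. Such a polynomial is nonzero exactly when the support of the minor contains a perfect matching. Hall's theorem then gives the following.

**Lemma 2:** *Take any collection of received symbols of a block, and a set of packets containing all the unknown packets that they involve. Suppose that for every subset of these packets, the number of symbols involving the subset is at least its total size. Then all of these packets can be decoded.*

### B. Rates Near Capacity

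**Theorem 4:** *Fix the network and $b\ge2$. Then*
$$\liminf_{R\uparrow q}\frac{E_b^*}D\ge2-\frac2{b+1}.$$
*If $b\ge5$, this limit inferior is also at least $2-\dfrac1{b-3}$.*

*Proof:* Put $\delta=q-R$, so that $D\sim\delta^2/(2V)$. Take $w=b$, and open one block per frame, with $b-1$ early packets and one late packet $v$.

For the first bound, let $v$ arrive at time $\phi<1-1/b$. Use a single layer of share $b$ that involves all packets of the block that have arrived. By Lemma 2, the block is decoded unless $[0,1]$ has density below $R$ or $[\phi,1]$ has density below $R/(b(1-\phi))$. The second threshold stays bounded away from $q$, so that event has exponent greater than $2D$ when $\delta$ is small. The family is then loss-optimal.

Any $b$ consecutive packets include an early and a late one, whose blocks are offset by $\phi$. Apart from events of exponent greater than $2D$, losing both implies (3). In that event $\Delta=2\delta$ and $\int f^2=4-2\phi$, so (2) gives $\liminf E_b/D\ge2/(2-\phi)$. Now let $\phi\uparrow1-1/b$.

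For the second bound, set
$$\tau=\frac1{b-2},\qquad\eta=\frac1{2(b-2)(b-3)},\qquad r=R+\eta\delta,\qquad\sigma=\frac R{b(1-\tau)r}.$$
As $\delta\to0$, $\sigma$ tends to $\sigma_0=\frac{b-2}{b(b-3)}<\frac2b$. Let $v$ arrive at time $1-\tau$. One layer has share $b\sigma1_{[\tau,1]}$ and involves only a designated early packet $u$. A second layer has share $bf$, where $f=1_{[0,1]}-\sigma1_{[\tau,1]}$, and involves all packets of the block that have arrived. By Lemma 2, the block is decoded if
$$\bar Z(1_{[0,1]})\ge R,\qquad\bar Z(f)\ge R(1-1/b),\qquad b(1-\sigma)\bar Z(1_{[1-\tau,1]})\ge R.$$

The first condition fails with exponent $D$. The third asks for a density that tends to $q(1-2/b)/(1-\sigma_0)<q$, so it fails with exponent greater than $D$ for small $\delta$. For the second, apply (2) with
$$\Delta=\delta\Big(1-\frac{R(1-\eta)}{br}\Big),\qquad\int f^2\to1-\frac{2-\sigma_0}b.$$
The resulting bound, divided by $D$, tends to
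$$\frac{(1-(1-\eta)/b)^2}{1-(2-\sigma_0)/b}.$$
This exceeds one, because $b$ times the difference of numerator and denominator is
$$2\eta+\frac{(1-\eta)^2}b-\sigma_0\ge2\eta\,\frac{b-1}b-\frac1{b(b-3)}>0.$$
The family is thus loss-optimal for small $\delta$.

Any $b$ consecutive packets include one in the role of $u$ and one in the role of $v$. Measure time from their arrival. Losing $v$ requires one of the three conditions to fail on $[\tau-1,\tau]$. Losing $u$ requires density below $r$ on $[\tau,1]$, since otherwise its own layer decodes it. These intervals do not overlap, so
$$E_b\ge D+(1-\tau)\Lambda(r).$$
Divided by $D$, this tends to $1+(1-\tau)(1-\eta)^2\ge2-\tau-2\eta=2-\frac1{b-3}$. ∎

Table 1 compares Theorems 2 and 4.

| $b$ | Lower bound | Upper bound |
|---|---|---|
| 2 | 1.333 | 1.500 |
| 3 | 1.500 | 1.667 |
| 5 | 1.666 | 1.800 |
| 10 | 1.857 | 1.900 |
| 20 | 1.941 | 1.950 |
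| 50 | 1.978 | 1.980 |

Table 1. Bounds on $E_b^*/D$ as the rate approaches capacity

### C. Long Loss Rows at Any Rate

**Theorem 5:** *For every network of Section II and every $0<R<q$,*
$$\lim_{b\to\infty}E_b^*=\min(2D,L).$$

The construction gives a late packet a large amount of redundancy, mixed with earlier packets that we call keys. If the keys have been decoded, this redundancy protects the late packet. If they have not, it helps to decode them. For this reason it costs nothing in $E_1$.

*Proof:* If all slots of $[t,t+n+b-1)$ are lost, then $u_t,\ldots,u_{t+b-1}$ are unrecoverable. Hence $E_b^*\le L$. Theorem 2 gives $E_b^*\le2D$.

For the lower bound, fix $0<\eta<\min(R,q-R)$. Call an interval *poor* if its density is below $R+\eta$, and *dead* if its density is below $\eta$. Given $\tau\in(0,1)$ and an interval $I\subseteq[0,1]$ of positive length, we encode a *group* of $w_1+w_2$ frame positions with two blocks.

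*The first block* has total share $w_1$. It carries $k$ early *key* packets, $w_1-k-1$ early *ordinary* packets, and a late packet $v$ that arrives at time $1-\tau$. Its layers are:

- A, with share $f_A=\frac{kR}{(R+\eta)|I|}1_I$, involving the keys;
- B, with share $f_B=\frac R{\eta\tau}1_{[1-\tau,1]}$, involving the keys and $v$;
- C, with share $f_C=w_11_{[0,1]}-f_A-f_B$, involving the keys and the ordinary packets.

Layers A and B alone give the following property.

(∗) A key is unrecoverable only if $I$ is poor. The packet $v$ is unrecoverable only if $I$ is poor or $[1-\tau,1]$ is dead.

Choose $k$ so large that
$$\int(f_A+f_B)=\frac{kR}{R+\eta}+\frac R\eta\le k.$$
Apply (1) with $\lambda=\lambda_*/w_1$ and expand $\psi$ about $\lambda_*$. The event $\bar Z(f_C)<R(w_1-k-1)$ has exponent at least
$$D+\frac{\lambda_*R}{w_1}\Big(k+1-\int(f_A+f_B)\Big)+O(w_1^{-2}).$$
Choose $w_1>k+1$ so large that $f_C\ge0$ and this exceeds $D$.

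Outside an event of exponent at least $D$, layer C then delivers at least $R(w_1-k-1)$, and the three layers together deliver at least $Rw_1$. Suppose this is so. If layer B delivers at least $R$, Lemma 2 decodes the whole block. Otherwise $[1-\tau,1]$ is dead, and layers A and C together deliver at least $R(w_1-1)$. By Lemma 2 they decode every packet except $v$.

*The second block* is a backup for $v$, and opens at the end of the frame containing $v$. It has one layer of share $w_2$, involving $v$ and $w_2$ further early packets. Measure time from its opening, so that the first block of $v$ ends at time $\tau$. If that block has supplied $v$, density $R$ on $[0,1]$ suffices to decode the second block. In any case, density $R(1+1/w_2)$ suffices.

Apart from events of exponent at least $D$, a failure therefore requires that $[0,\tau]$ be dead and that $[0,1]$ have density below $R(1+1/w_2)$. By (1) with $\lambda=1$ and $f=\lambda_*1_{[0,1]}+\mu1_{[0,\tau]}$, this has exponent at least
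$$D+\tau\mu(R-\eta)+O(\mu^2)-\frac{\lambda_*R}{w_2}.$$
This exceeds $D$ if we take $\mu>0$ small and then $w_2$ large. Every packet of the group thus has loss exponent at least $D$.

*Combining groups.* Fix $m\ge2$ and let $\tau_j=j/m$. For each $j=1,\ldots,m-1$, take two groups with $\tau=\tau_j$, one with $I=[\tau_j,1]$ and one with $I=[0,1-\tau_j]$. Let the frame consist of all these groups, and let $b$ be its length. The resulting family is loss-optimal.

Suppose that $b$ consecutive packets are unrecoverable, and measure time from their arrival. They include every frame position. By (∗), for each $j=1,\ldots,m-1$:

- $[\tau_j,1]$ is poor, by a key of the first group;
- $[\tau_j-1,0]$ is poor or $[0,\tau_j]$ is dead, by the late packet of the second group.

Let $i\le m-1$ be the largest positive index for which $[0,\tau_i]$ is dead, or $i=0$ if there is none. If $i<m-1$, both $[\tau_{i+1}-1,0]$ and $[\tau_{i+1},1]$ are poor. These intervals and $[0,\tau_i]$ do not overlap, so
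$$E_b\ge\min_{0\le i<m}\big\{\tau_i\Lambda(\eta)+2(1-\tau_{i+1})\Lambda(R+\eta)\big\}\ge\Big(1-\frac1m\Big)\min\{\Lambda(\eta),\,2\Lambda(R+\eta)\}.$$
Let $m\to\infty$ and $\eta\to0$. Since $E_b^*$ is nondecreasing in $b$, the theorem follows. ∎

## VI. Conclusion

The burstiness found in [1] has an avoidable part and an unavoidable part. Staggering the blocks brings the mean length of a loss row down to one at long delays, with no cost in rate, delay or loss exponent. Yet no code with the best loss exponent makes its residual losses resemble independent ones. Two consecutive losses have probability at least $P_1^{3/2+o(1)}$, and any fixed number of consecutive losses is more likely than two independent losses would be.

We have not determined $E_b^*$ exactly for finite $b\ge2$. Near capacity, the best power for $b=2$ lies between $4/3$ and $3/2$. Our results concern exponents, and so do not rank codes at very short delays. The staggered code does not send each media packet uncoded in its own slot, and the layered codes need large packets. Exact values for small $b$, and systematic codes with the same behavior, remain to be found.

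## References

[1] B. McCann and K. Fendick (2019). The Effect of Erasure Coding on the Burstiness of Packet Loss. arXiv:1911.03265.

[2] P. Frossard (2001). FEC Performance in Multimedia Streaming. *IEEE Communications Letters*, 5(3).

[3] M. S. Pinsker (1967). Bounds on the Probability and of the Number of Correctable Errors for Nonblock Codes. *Problemy Peredachi Informatsii*, 3(4).

[4] A. Sahai (2008). Why Do Block Length and Delay Behave Differently if Feedback Is Present? *IEEE Transactions on Information Theory*, 54(5). arXiv:cs/0610138.

[5] A. Ashikhmin, G. Kramer and S. ten Brink (2004). Extrinsic Information Transfer Functions: Model and Erasure Channel Properties. *IEEE Transactions on Information Theory*, 50(11).

[6] E. Martinian and C.-E. W. Sundberg (2004). Burst Erasure Correction Codes with Low Decoding Delay. *IEEE Transactions on Information Theory*, 50(10).

[7] D. Leong and T. Ho (2012). Erasure Coding for Real-Time Streaming. arXiv:1207.3582.

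[8] A. Albanese, J. Blömer, J. Edmonds, M. Luby and M. Sudan (1996). Priority Encoding Transmission. *IEEE Transactions on Information Theory*, 42(6).

[9] S. L. Fong, A. Khisti, B. Li, W.-T. Tan, X. Zhu and J. Apostolopoulos (2018). Optimal Streaming Codes for Channels with Burst and Arbitrary Erasures. arXiv:1801.04241.

[10] P.-W. Su, Y.-C. Huang, S.-C. Lin, I.-H. Wang and C.-C. Wang (2022). Random Linear Streaming Codes in the Finite Memory Length and Decoding Deadline Regime, Part I: Exact Analysis. *IEEE Transactions on Information Theory*. doi:10.1109/TIT.2022.3178036.

[11] A. Dembo and O. Zeitouni (1998). *Large Deviations Techniques and Applications*, 2nd ed., Sections 2.3 and 3.1. Springer.

[12] T. E. Harris (1960). A Lower Bound for the Critical Probability in a Certain Percolation Process. *Proceedings of the Cambridge Philosophical Society*, 56(1).
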